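# A Sharp Approximability Threshold for Noisy Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise makes approximate planning tractable for Markov decision processes represented by two-phase temporal Bayes nets. Suppose that each Boolean fluent influences at most $d$ fluents, that every conditional probability lies in $[p,1-p]$, and that the numbers of actions and sensor readings are fixed. If $d(1-2p)^2<1$, there is a randomized polynomial-time approximation scheme for finite-horizon, discounted and average reward. If $d(1-2p)^2>1$, then telling a value near 1 from a value near 0 is EXP-hard under full observability, NEXP-hard without observations, and EXPSPACE-hard under partial observability. For partially observable processes, the threshold therefore rests on no complexity assumption.

## 1. Introduction

Noise is usually counted among the obstacles to planning. It also limits what a system can remember, and so how far ahead a planner has to look. In this work we locate the noise level at which the second effect wins.

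Lusena, Goldsmith, and Mundhenk (2001) showed that general algorithms for partially observable Markov decision processes (POMDPs) cannot be both fast and close to optimal, unless complexity classes collapse. They also proved EXP-hardness of additive approximation for fully observable processes (MDPs) given as *two-phase temporal Bayes nets* (2TBNs), the usual representation for large domains. That proof embeds a Boolean circuit in the net, using deterministic tables and doubly exponential rewards. It does not apply to domains in which every state variable is uncertain. One would like to know whether the choice between speed and quality must still be made in those domains.

The answer depends on a single number. Let each state variable, or *fluent*, have at most $d$ children in the net. Let all conditional probabilities lie in $[p,1-p]$, and put $\theta=1-2p$. Approximate planning is tractable if $d\theta^2<1$ and intractable if $d\theta^2>1$. For $d=2$, the change occurs at $p\approx 0.146$. Table 1 summarizes the results.

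| noise | full observability | unobservability | partial observability |
|---|---|---|---|
| $d\theta<1$ | FPTAS | PTAS | PTAS |
| $d\theta^2<1$ | PTAS | PTAS | PTAS |
| $d\theta^2>1$ | EXP-hard | NEXP-hard | EXPSPACE-hard |

Table 1: Approximating the value of a noisy 2TBN. The schemes are randomized and additive. The hardness results hold for every constant factor and for every additive error below $1/2$.

The algorithms assume nothing about treewidth, the number of parents of a fluent, or the form of the value function. They allow the horizon and the discount factor to be written in binary. The hard instances have two actions, rewards 0 and 1, and tables of constant size.

Both directions face an obstacle that ordinary noisy circuits do not present. Below the threshold, the controller is a noiseless component that may read and affect the whole state, so it might keep alive a memory that the net alone would lose. Theorem 3.1 bounds this effect. Above the threshold, the net must toss fair coins on which its noisy parts agree. It must also recover from arbitrary corruption, because in the long run it visits every state. Lemma 5.2 provides both abilities.

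We do not settle the boundary case $d\theta^2=1$, which for rational $p$ arises only when $d$ is a perfect square. If the number of parents is also limited to $d$, we locate the threshold for $d\theta^2$ only up to an absolute constant (Corollary 6.4).

### 1.1 Noise and Approximation

The exact complexity of planning with succinct representations was studied by Mundhenk, Goldsmith, Lusena, and Allender (2000). Known guarantees for approximate planning are of several kinds. Sparse sampling takes time exponential in the effective horizon (Kearns, Mansour, & Ng, 2002; McAllester & Singh, 1999). Factored linear methods need a good basis and small induced width (Guestrin, Koller, Parr, & Venkataraman, 2003). Mixing or weak interaction has been used for tracking beliefs (Boyen & Koller, 1998) and for networked control (Qu, Lin, Wierman, & Li, 2020). Results for POMDPs with informative observations concern flat representations (Golowich, Moitra, & Rohatgi, 2023; Dobson, Jog, & Shiu, 2026).

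Our noise condition is the one under which Dagum and Luby (1997) made approximate inference in Bayes nets tractable. The model for a result of our type is the threshold of Weitz (2006) and Sly (2010) for approximate counting.

The condition $d\theta^2>1$ is the Kesten–Stigum (1966) bound for recovering the root of a noisy tree from its leaves (see Evans, Kenyon, Peres, & Schulman, 2000). Evans and Schulman (1999) proved that information in a noisy circuit decays by a factor $\theta^2$ per gate along each path. Polyanskiy and Wu (2017) recast their argument in terms of percolation, and our Theorem 3.1 extends that induction to controlled nets.

Computing with bundles of noisy wires goes back to von Neumann (1956). Expanders were used for this purpose by Pippenger (1985), and for storing a bit by Makur, Mossel, and Polyanskiy (2020). That literature bounds the fan-in, and its constructions stop short of the Evans–Schulman bound. Bounding the fan-out is what lets our two sides meet.

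### 1.2 Structure of This Paper

Section 2 defines the model. Section 3 proves the decay theorem, and Section 4 derives the algorithms from it. Section 5 builds reliable components above the threshold, and Section 6 uses them to prove hardness. Two lemmas that adapt known techniques are proved in the appendices.

## 2. Definitions

Throughout, the integer $d\ge1$, the rational $p\in(0,\frac12)$, and the numbers of actions and readings are constants. We write $\theta=1-2p$.

### 2.1 Noisy Temporal Bayes Nets

A 2TBN $M$ has $n\ge 2$ fluents with values in $\{-1,+1\}$, an initial state $x_0$, an action set $\mathcal A$, and a reward function $r(x,a)\in[0,1]$. Its dependency graph, common to all actions, has nodes $v_1,\dots,v_n$ for the present state and $v_1',\dots,v_n'$ for the next state. Arcs are asynchronous ($v_i\to v_j'$) or synchronous ($v_i'\to v_j'$), and there are no cycles. The *fan-out* of fluent $i$ is the number of arcs leaving $v_i$ or $v_i'$. We require it to be at most $d$.

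Given the values of its parents and the action, $v_j'$ equals $+1$ with a specified probability $t_j\in[p,1-p]$. Equivalently,
$$t_j=\tfrac12(1+\theta f_j)$$
for a function $f_j$ with values in $[-1,1]$, which we call the *rule* of the fluent.

Under *full observability*, the controller sees the state $X_t$ before it chooses $a_t$. Under *partial observability*, it sees a reading $z\in\mathcal O$ drawn with probability $o(z\mid X_t)$. The sensor is as noisy as the fluents: $o(z\mid x)\ge 2p/|\mathcal O|$ for all $z$ and $x$. *Unobservability* is the case $|\mathcal O|=1$.

The sensor and the reward may depend on all fluents, and they do not count toward the fan-out. All functions may be given by tables or by circuits.

### 2.2 Policies and Performances

Policies may be history-dependent and randomized. Let $\rho_t$ be the expected reward at time $t$. The three performance metrics are
$$\frac1T\sum_{t<T}\rho_t,\qquad (1-\beta)\sum_{t\ge0}\beta^t\rho_t,\qquad \liminf_{T\to\infty}\frac1T\sum_{t<T}\rho_t .$$
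The horizon $T$ or the discount factor $\beta$ is part of the input, in binary. The *value* $\mathrm{val}(M)$ is the supremum of the performances of all policies.

An *approximation scheme* takes $M$ and $\varepsilon$ and, with probability at least $3/4$, estimates $\mathrm{val}(M)$ to within $\varepsilon$. It also executes a randomized policy with performance at least $\mathrm{val}(M)-\varepsilon$. It is a *PTAS* if, for each fixed $\varepsilon$, the estimate and each action take polynomial time. It is an *FPTAS* if the time is also polynomial in $1/\varepsilon$.

For an integer $H$ and $\varepsilon\le\frac13$, call a metric *$(H,\varepsilon)$-long* if it is the average metric, if $T\ge H/\varepsilon$, or if $1-\beta\le\varepsilon/H$.

**Lemma 2.1** *Divide time into blocks of length $H$. Suppose that the mean of $\rho_t$ over every block after the first is at most $u$ (respectively, at least $u$). Then every $(H,\varepsilon)$-long performance is at most $u+2\varepsilon$ (respectively, at least $u-2\varepsilon$). A metric that is not $(H,\varepsilon)$-long puts weight at most $\varepsilon$ beyond the first $\lceil (H/\varepsilon)\ln(1/\varepsilon)\rceil$ steps.*

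**Proof** The average case is immediate. For a finite horizon, discard the first block and the incomplete last block. For discounting, discard the first block and lower each weight to the least weight in its block, noting that $\beta^H\ge1-\varepsilon$. In both cases, total weight at most $2\varepsilon$ is removed, and the remaining weights are constant on blocks. The last claim follows from $T<H/\varepsilon$ or from $\beta^t\le e^{-\varepsilon t/H}$. □

We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bretagnolle–Huber inequality, $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

## 3. Signal Decay under Feedback

For planning, it is not enough that a process forgets its initial state under every fixed action sequence. Consider a process that pays rewards as long as each action repeats a visible coin toss, and otherwise falls into a worthless sink. Every fixed action sequence reaches the sink quickly. Yet the value is 1 from one initial state and 0 from another.

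We therefore compare a controlled run with a run that replays the same actions blindly from a different state. Let $\nu(y,w)$ be the distribution of the state reached from $y$ by the fixed action sequence $w$.

**Theorem 3.1** *Let $d\theta^2<1$. There are constants $\lambda<1$ and $C$, depending only on $d$ and $p$, with the following property.*

*Run $M$ for $L\ge1$ steps from a fixed state. At time $t$, let the controller receive a signal $Z_t$ with at most $K$ possible values, generated from $X_{\le t}$, $Z_{<t}$ and fresh randomness. Let $a_t$ be a function of $Z_{\le t}$. Put $Z=(Z_0,\dots,Z_{L-1})$, and let $a(Z)$ be the resulting action sequence. If the last $j\ge0$ signals are constant, then for every state $y$,*
$$\mathbb E_Z\,\mathrm{KL}\big(\mathrm{Law}(X_L\mid Z)\,\big\|\,\nu(y,a(Z))\big)\le C\,(n\lambda^L+\lambda^j\ln K).$$

Note that the second term depends on neither $n$ nor $L$.

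**Proof** Choose $\zeta>0$ so that $\eta=(1+\zeta)\theta^2$ satisfies $\lambda=d\eta<1$. Put $c=1+1/(4\zeta p^2)$. Unroll the net over times $1,\dots,L$, and order its nodes topologically, with earlier times first. Write $\mathrm{pa}(v)$ for the parents of $v$ among these nodes.

Fix a value of $Z$. Let $P$ be the conditional distribution of the nodes given that value. Let $Q$ be their distribution when $a(Z)$ is played from $y$, and let $t_v$ and $f_v$ be the table and rule of node $v$ under $Q$. Write $\mathrm{kl}$ for relative entropy between Bernoulli distributions. For a node $v$ and a set $S$ of nodes, define
$$e_v=\mathbb E_P\,\mathrm{kl}\big(P(X_v=1\mid\text{earlier nodes})\,\|\,t_v\big),\qquad D(S)=\mathrm{KL}(P_S\|Q_S).$$
These quantities are finite because $Q$ has full support.

*Removing one node.* Let $v$ be the last node of $S$, and let $S'=S\setminus\{v\}$. We claim that
$$D(S)\le c\,e_v+(1-\eta)D(S')+\eta D(S'\cup\mathrm{pa}(v)).\tag{1}$$
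Put
$$\alpha_1=P(X_v=1\mid X_{S'}),\qquad \alpha_2=\mathbb E_P[t_v\mid X_{S'}],\qquad \alpha_3=\mathbb E_Q[t_v\mid X_{S'}].$$
Since $\alpha_3=Q(X_v=1\mid X_{S'})$, the chain rule gives $D(S)-D(S')=\mathbb E_P\,\mathrm{kl}(\alpha_1\|\alpha_3)$. We have the identity
$$\mathrm{kl}(\alpha_1\|\alpha_3)=\mathrm{kl}(\alpha_1\|\alpha_2)+\mathrm{kl}(\alpha_2\|\alpha_3)+(\alpha_1-\alpha_2)\Big(\ln\frac{\alpha_2}{1-\alpha_2}-\ln\frac{\alpha_3}{1-\alpha_3}\Big).$$
Both $\alpha_2$ and $\alpha_3$ lie in $[p,1-p]$, so the last term is at most $\frac2p|\alpha_1-\alpha_2||\alpha_2-\alpha_3|$. By Pinsker's inequality, this is at most $\frac1p\sqrt{\mathrm{kl}(\alpha_1\|\alpha_2)\,\mathrm{kl}(\alpha_2\|\alpha_3)}$. The inequality of arithmetic and geometric means now gives
$$\mathrm{kl}(\alpha_1\|\alpha_3)\le c\,\mathrm{kl}(\alpha_1\|\alpha_2)+(1+\zeta)\,\mathrm{kl}(\alpha_2\|\alpha_3).$$

By joint convexity, $\mathbb E_P\,\mathrm{kl}(\alpha_1\|\alpha_2)\le e_v$. For the other term, we use the standard contraction inequality
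$$\mathrm{kl}\big(\tfrac{1+\theta u}2\,\big\|\,\tfrac{1+\theta w}2\big)\le\theta^2\,\mathrm{kl}\big(\tfrac{1+u}2\,\big\|\,\tfrac{1+w}2\big).$$
(Both sides and their first derivatives in $u$ vanish at $u=w$. The second derivatives are $\theta^2/(1-\theta^2u^2)$ and $\theta^2/(1-u^2)$.) Take $u$ and $w$ to be the conditional means of $f_v$ given $X_{S'}$ under $P$ and $Q$. Data processing and the chain rule then give
$$\mathbb E_P\,\mathrm{kl}(\alpha_2\|\alpha_3)\le\theta^2\big(D(S'\cup\mathrm{pa}(v))-D(S')\big).$$
This proves (1).

*Solving the recursion.* Declare each node *open* independently with probability $\eta$. Say that a node $u$ *reaches* $S$ if there is a directed path from $u$ to $S$, possibly of length 0, on which all nodes other than $u$ are open. Define
$$B(S)=\sum_u e_u\Pr[u\text{ reaches }S].$$
Conditioning on whether the last node $v$ of $S$ is open gives
$$B(S)=e_v+(1-\eta)B(S')+\eta B(S'\cup\mathrm{pa}(v)).$$
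Hence $D(S)\le cB(S)$, by (1) and induction on the position of the last node.

Now let $S$ consist of the nodes at time $L$. A node at time $t$ that reaches $S$ is followed by a path of $L-t$ open nodes. There are at most $d^{L-t}$ candidate paths, so this has probability at most $\lambda^{L-t}$. Writing $E_t$ for the sum of $e_v$ over the nodes at time $t$, we obtain
$$D(S)\le c\sum_{t=1}^L\lambda^{L-t}E_t.\tag{2}$$

*Averaging over the signals.* Always $e_v\le\ln(1/p)$, so $E_1\le n\ln(1/p)$. For $t\ge2$, the transition kernel that $Q$ uses at time $t$ is the true conditional distribution of $X_t$ given $X_{<t}$ and $Z_{<t}$. By the chain rule,
$$\mathbb E_ZE_t=\mathbb E\ln\frac{\Pr(X_t\mid X_{<t},Z)}{\Pr(X_t\mid X_{<t},Z_{<t})}=\sum_{s=t}^{L-1}I(X_t;Z_s\mid X_{<t},Z_{<s}).$$
Each mutual information is at most $\ln K$, and it is 0 when $Z_s$ is constant. Thus $\mathbb E_ZE_t\le\max(0,L-j-t)\ln K$. Substituting in (2) gives the bound
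$$c\,n\lambda^{L-1}\ln(1/p)+c\,\lambda^j\ln K\sum_{i\ge1}i\lambda^i,$$
which has the required form. □

## 4. Approximability Below the Threshold

Theorem 3.1 will reduce planning to a horizon $h=O(\log n)$. Sparse sampling costs $h^{O(h)}$, which is not polynomial at that horizon. We use multilevel sampling instead (Giles, 2008). It was applied to Bellman equations by Beck, Jentzen, Kleinberg, and Kruse (2023) and by Meunier, Reisinger, and Zhang (2025). The version we need is proved in Appendix A.

**Lemma 4.1** *Let $\xi_1,\dots,\xi_h$ be independent random variables that we can sample, and let $g$ take values in $[0,1]$. Then*
$$\max_{a_1}\mathbb E_{\xi_1}\cdots\max_{a_h}\mathbb E_{\xi_h}\,g(a_1,\xi_1,\dots,a_h,\xi_h)$$
*can be estimated to within $\varepsilon$, with failure probability $\delta$, using $2^{O(h)}\varepsilon^{-5}\log(2/\delta)$ samples, evaluations of $g$ and arithmetic operations. The points at which $g$ is evaluated do not depend on $g$.*

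Write a step of $M$ as $X_{t+1}=F(X_t,a_t,\xi_t)$, where $\xi_t$ is the randomness used in that step. By backward induction, the optimal weighted reward of an MDP over $h$ steps has the form in Lemma 4.1. Applying the lemma at each step, once for each available action, also yields a nearly optimal policy.

**Theorem 4.2** *If $d\theta^2<1$, there is a PTAS under full observability, for each of the three metrics.*

**Proof** Let $V_H(x)$ be the optimal expected total reward over $H$ steps from $x$. Let $s_H=\max V_H-\min V_H$. We show that $s_H=O(\log n)$, uniformly in $H$.

Choose $L=O(\log n)$ with $n\lambda^L\le1$, and put $\Gamma=C(1+\ln|\mathcal A|)$. Let $x$ maximize $V_H$, and let $y$ minimize it. Run an optimal $(L+H)$-step policy from $x$, and let $\mu$ be the distribution of $X_L$. Apply Theorem 3.1 with $Z_t=a_t$ and $j=0$. By convexity, $\bar\nu=\mathbb E_Z\,\nu(y,a(Z))$ satisfies $\mathrm{KL}(\mu\|\bar\nu)\le\Gamma$. Hence $\mathrm{TV}(\mu,\bar\nu)\le1-\frac12e^{-\Gamma}$.

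A controller at $y$ can produce $\bar\nu$ by drawing $Z$ in advance. Therefore
$$V_H(x)\le V_{L+H}(x)\le L+\mathbb E_\mu V_H,\qquad V_H(y)+L\ge V_{L+H}(y)\ge\mathbb E_{\bar\nu}V_H .$$
Subtracting gives $s_H\le2L+(1-\frac12e^{-\Gamma})s_H$, so $s_H\le4Le^\Gamma$.

Now take $H=\lceil4Le^\Gamma/\varepsilon\rceil$. No policy earns more than $\max V_H$ in a block of length $H$. The policy that plays optimally within each block earns at least $\min V_H$ in each. By Lemma 2.1, under a long metric this policy is within $5\varepsilon$ of optimal, and the value is within $3\varepsilon$ of $V_H(x_0)/H$. Under any other metric, it suffices to optimize the first $\lceil(H/\varepsilon)\ln(1/\varepsilon)\rceil$ steps.

For fixed $\varepsilon$, both horizons are $O(\log n)$, so Lemma 4.1 takes polynomial time. Rescaling $\varepsilon$ completes the proof. □

In effect, the controller at $y$ tries to catch up with the one at $x$, sees whether it has succeeded, and tries again if it has not. A partially observing controller cannot see this. The next proof uses the factor $\lambda^j$ instead.

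**Theorem 4.3** *If $d\theta^2<1$, there is a PTAS under partial observability and under unobservability, for each of the three metrics.*

**Proof** Let $V_H(b)$ be the optimal total reward over $H$ steps when the initial distribution is known to be $b$. This function is convex in $b$, and it is $H$-Lipschitz in total variation. Let $V_H^*$ be its maximum, which is attained at a single state.

Choose a constant $j$ with $C\lambda^j\ln|\mathcal O|\le\varepsilon^2$. Choose $L\ge j$ with $L=O(\log n)$ and $Cn\lambda^L\le\varepsilon^2$. Put
$$q=(2p/|\mathcal O|)^j,\qquad H=\lceil L/(q\varepsilon)\rceil,\qquad U=\max_{w\in\mathcal A^L}V_H(\nu(x_0,w)).$$

We first bound $V_H^*$. Fix a reading $z_0$. We may realize the sensor so that at each step it *jams*, independently of the past, with probability $2p/|\mathcal O|$. A jammed sensor reports $z_0$ regardless of the state. Take an initial state and a deterministic policy that attain $V^*_{L+H}$. With probability $q$, the sensor jams at all of the times $L-j,\dots,L-1$.

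Conditioned on this event, Theorem 3.1 applies with the readings as signals. By Pinsker's inequality, the conditional distribution of $X_L$ given the readings is, on average, within $\varepsilon$ of $\nu(x_0,a(Z))$. The remaining $H$ steps then earn at most $U+\varepsilon H$ in expectation. Conditioned on the complementary event, they earn at most $V_H^*$. Hence
$$V_H^*\le V^*_{L+H}\le L+q(U+\varepsilon H)+(1-q)V_H^*,$$
which gives $V_H^*\le U+2\varepsilon H$. So no policy earns more than $U+3\varepsilon H$ in a block of length $L+H$.

Conversely, let $w$ attain $U$. In each block, play $w$, and then play an optimal $H$-step policy for $\nu(x_0,w)$. Theorem 3.1 with $K=1$ gives $\mathrm{TV}(\nu(x,w),\nu(x_0,w))\le\varepsilon$ for every $x$. This policy therefore earns at least $U-\varepsilon H$ in every block. By Lemma 2.1, under a long metric it is within $O(\varepsilon)$ of optimal, and the value is within $O(\varepsilon)$ of $U/(L+H)$. Any other metric again reduces to a horizon $O(\log n)$.

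It remains to solve problems of horizon $h=O(\log n)$. For each $t<h$, each fixed action sequence $a_0,\dots,a_t$ and each sequence of readings, consider the expectation of $r(X_t,a_t)$ times the indicator of those readings. There are at most $h(|\mathcal A||\mathcal O|)^h$ such quantities, which is polynomially many. Simulation estimates all of them to any inverse polynomial accuracy. The reward of a deterministic policy is a weighted sum of the quantities consistent with it. Backward induction on the estimates thus finds a nearly optimal policy and its reward. To find $U$ and $w$, we omit the first $L$ readings and rewards. □

Lusena et al. (2001) measure error multiplicatively. For the additive rewards customary in factored models, we obtain that guarantee too.

**Corollary 4.4** *Let $d\theta^2<1$, and fix $c$. Suppose that the reward is a sum of non-negative terms, each depending on the action and at most $c$ fluents. Then for every fixed $\varepsilon>0$, a policy with average performance at least $(1-\varepsilon)\mathrm{val}(M)$ can be executed in randomized polynomial time per step.*

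**Proof** For each action, add up the maxima of the terms. Rescale so that the largest such sum is 1, and play the corresponding action forever. At every time $t\ge1$, each term attains its maximum with probability at least $p^c$. So the value is at least $p^c$, and additive error $\varepsilon p^c$ suffices. □

With more noise, the scheme for MDPs can be made fully polynomial.

**Theorem 4.5** *If $d\theta<1$, there is an FPTAS under full observability, for each of the three metrics.*

**Proof** By the proof of Theorem 4.2, it suffices to estimate the optimal weighted reward over $h$ steps from a given state, where the weights sum to at most 1. We do this with error and failure probability $\delta$, in time polynomial in $|M|$, $h$ and $1/\delta$.

Choose $F$ so that each node is independently *refreshed* with probability $1-\theta$. A refreshed node takes a uniform value. Any other node takes the value $+1$ with probability $(1+f_j)/2$. Let $L$ be least with $n(d\theta)^L\le\delta/(2h)$. Except on a set of noise sequences $\xi$ of probability at most $\delta/(2h)$, every path from time 0 to time $L$ enters a refreshed node. Outside that set, the final state $F^L(x,a,\xi)$ equals $F^L(x_0,a,\xi)$ for all states $x$ and all action sequences $a$.

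Divide the horizon into $J\le h$ blocks of length $L$, padding with zero weights. Let $u_i(x)$ be the optimal reward from state $x$ at the start of block $i$, so that $u_J=0$. Put $\hat u_J=0$. Given $\hat u_{i+1}$, define
$$g_x(a,\xi)=\big(\text{weighted reward in block $i$, starting from $x$}\big)+\hat u_{i+1}\big(F^L(x_0,a,\xi)\big).$$
Let $\hat u_i(x)$ be the estimate of Lemma 4.1 for $g_x$, truncated to $[0,1]$. (The range of $g_x$ is $[0,2]$, which costs only a constant factor.) Use accuracy $\delta/(2h)$ and failure probability $\delta2^{-n}/h$. Use fresh random bits for each $i$, but the same bits for all $x$.

By a union bound, with probability at least $1-\delta$ we have
$$\|\hat u_i-u_i\|_\infty\le\|\hat u_{i+1}-u_{i+1}\|_\infty+\delta/h$$
for every $i$. So $\hat u_0$ has error at most $\delta$.

Computing $\hat u_i(x)$ requires the values of $\hat u_{i+1}$ only on a set of states that does not depend on $x$. This set has polynomial size, because $2^{O(L)}$ is polynomial. We draw all these sets first, and then tabulate the functions on them from the last block to the first. □

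## 5. Computing Above the Threshold

In this section and the next, $d\theta^2>1$. The nets we construct are layered, and each fluent depends only on the preceding layer at the preceding time.

A *bundle* is a set of fluents in one layer whose size is a power of two. It is *clean with value* $b\in\{-1,+1\}$ if its mean $\mu$ satisfies $b\mu\ge3\theta/4$.

A *gate* has an output bundle of some size $W$ and at most two input bundles, each of size $W/2$, $W$ or $2W$. It is specified by a function $\phi$ with one real argument per input and with values in $\{-1,0,1\}$. We say that $\phi$ is *settled at* $b\in\{-1,+1\}$ if it equals $b$ whenever each argument is within $\theta/8$ of the mean of the corresponding input. The gate *fails* if $\phi$ is settled at some $b$ but the output is not clean with value $b$.

We use the following published result. For every $k\ge3$ and every $W$, there is a $k$-regular bipartite multigraph with $W$ vertices on each side whose nontrivial singular values are at most $2\sqrt{k-1}$ (Marcus, Spielman, & Srivastava, 2018). It can be constructed in polynomial time (Cohen, 2016).

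**Lemma 5.1** *There are constants $k$, $\Delta$ and $\gamma>0$ such that every gate with $W\ge k$ can be built from $\Delta$ layers with the following properties.*

1. *Whatever its inputs contain, the gate fails with probability at most $e^{-\gamma W}$.*
2. *If each bundle is used as an input at most twice, then every fluent has fan-out at most $d$ and a bounded number of parents.*
3. *If $\phi$ is odd, then all rules in the gate are odd.*

**Proof** Put
$$B=1+\sum_{i\ge0}(d\theta^2)^{-i},\qquad k=\lceil4096(8+10B)/\theta^2\rceil .$$
Choose $\ell$ with $d^\ell\ge4k$. Then choose $h$ with $(d\theta^2)^h\ge\theta^{-2\ell}$, and put $\Delta=h+\ell+1$.

*Making copies.* Below each input fluent, grow a $d$-ary tree of depth $h+\ell$ in which the rule of every node is the value of its parent. For $e=1,\dots,4k$, let *group* $e$ consist of the $e$th leaf below each node of depth $h$. Let $Y_e$ be the mean of that group, multiplied by $\theta^{-(h+\ell)}$. Given the value $x$ of the root, $\mathbb EY_e=x$.

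The product of two leaves whose last common ancestor has depth $i$ has expectation $\theta^{2(h+\ell-i)}$. For $i<h$, such pairs make up a fraction at most $d^{-i}$ of the ordered pairs in a group. The diagonal makes up a fraction $d^{-h}$. Thus
$$\mathbb EY_e^2\le\sum_{i<h}(d\theta^2)^{-i}+\theta^{-2\ell}(d\theta^2)^{-h}\le B .$$
This is the Kesten–Stigum second moment estimate. What matters is that $B$ does not depend on $k$.

*Estimating a mean.* Connect an input bundle to the output bundle by one of the multigraphs above, with the larger of the two sizes on each side. If the input is smaller, merge the input vertices in pairs. If the output is smaller, discard half of the output vertices. Let $G_{vu}$ be $1/k$ times the number of edges between output $v$ and input $u$.

For an input $x$ with mean $\mu$, the singular value bound gives
$$\frac1W\sum_v\big((Gx)_v-\mu\big)^2\le\frac8k,\qquad \sum_uG_{vu}^2\le\frac{10}k\quad\text{for every }v.$$
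Indeed, for equal sizes the bounds are $4/k$ and $1/W+4/k$, and merging or discarding costs at most a factor 2.

Each input fluent has at most $2k$ edges for each use of its bundle. So we can assign to every edge its own group from that fluent's tree. Output $v$ reads the groups of its $k$ edges and averages their values $Y_e$ to get an estimate $\hat\mu_v$. Distinct trees are independent given the inputs, so
$$\frac1W\sum_v\mathbb E(\hat\mu_v-\mu)^2\le\frac{8+10B}k\le\frac{\theta^2}{4096}.$$
The expected fraction of outputs with $|\hat\mu_v-\mu|>\theta/8$ is therefore at most $1/64$.

*The output.* The rule of $v$ is $\phi$ applied to its estimates. Properties 2 and 3 are immediate, since each leaf is read at most once.

Suppose that $\phi$ is settled at $b$. The expected fraction of rules that do not evaluate to $b$ is at most $1/32$. Hence $b$ times the output mean has expectation at least $15\theta/16$. The output mean is a function of at most $4W$ independent trees and of the independent noise at the $W$ outputs. One tree changes it by at most $8k/W$, and the noise at one output changes it by at most $2/W$. By McDiarmid's inequality, a shortfall of $3\theta/16$ has probability at most $e^{-\gamma W}$, for a constant $\gamma>0$. □

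Applying a Boolean operation to the signs of the estimates gives a gate for that operation on clean bundles. In particular, $\phi=\mathrm{sgn}$ gives a *copy gate*. (We set $\mathrm{sgn}\,0=0$.)

These gates promise nothing about an evenly divided input. To handle such inputs, we borrow the random threshold from Rabin's (1983) protocol for Byzantine agreement. Fix $0<\delta\le\theta/4$, and fix a power of two $W_0\ge k$ with $\sum_{i\ge0}e^{-\gamma2^iW_0}\le\delta$.

**Lemma 5.2** *For every power of two $W>W_0$, the following components can be built from gates and parentless fluents, in time polynomial in $W$.*

1. *A* funnel *from size $W$ to size $W_0$. If its input is clean, then with probability at least $1-\delta$ its output is clean with the same value.*
2. *A* cleaner *on bundles of size $W$. Whatever its input, with probability $1-e^{-\Omega(W)}$ its output is clean, and has the value of the input if the input was clean.*
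3. *A* coin*, which has no input. Its randomness determines an exactly fair bit, and with probability $1-e^{-\Omega(W)}$ its output bundle is clean with that value.*

**Proof** A funnel is a chain of copy gates, each of which halves the size. Its guarantee follows from the choice of $W_0$.

For the cleaner, we first build a *weak coin*. Start from $W_0$ parentless fluents with rule 0, and double the size by copy gates until it reaches $W$. For each $b$, the initial fluents all equal $b$ with probability $2^{-W_0}$. So the output is clean with value $b$ with probability at least $2^{-W_0-1}$.

The cleaner passes its input through $W$ stages. Copy gates carry the input until the first stage is ready. Each stage combines the current bundle with a fresh weak coin, using the gate
$$\phi(s,s')=\mathrm{sgn}\big(s+\tfrac\theta2\,\mathrm{sgn}\,s'\big).$$
If the current bundle is clean with value $b$, then $\phi$ is settled at $b$, whatever the weak coin contains. In general, choose $b$ so that the current mean $\mu$ satisfies $b\mu\ge0$. If the weak coin is clean with value $b$, then $\phi$ is again settled at $b$. At each stage, this has conditional probability at least $2^{-W_0-1}$. The cleaner therefore errs with probability at most
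$$(1-2^{-W_0-1})^W+O(We^{-\gamma W}).$$

A coin is a cleaner applied to $W$ parentless fluents with rule 0. Its bit is the majority of its output, with ties broken by the first fluent. All rules in the coin are odd, so its distribution is unchanged when all fluents are negated. Hence the bit is fair. □

## 6. Non-Approximability Above the Threshold

Following Lusena et al. (2001), we regard the controller as the prover in an interactive proof. A *verifier* is a Boolean circuit that updates a memory for $N$ rounds, starting from fixed contents. In round $j$ it receives a bit $a_j$ from the prover, a fair *public* coin $c_j$, and a fair *private* coin $c_j'$. The prover chooses $a_j$ knowing $c_1,\dots,c_{j-1}$ but no private coins. After round $N$, a designated memory bit indicates acceptance.

The next lemma is a scaled-up form of known results. Appendix B gives the derivation.

**Lemma 6.1** *Let $\Lambda\in\mathrm{EXPSPACE}$. From a word $w$, one can compute in polynomial time a verifier and a number $N$, written in binary and exceeding any prescribed constant, such that*

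- *if $w\in\Lambda$, some prover is accepted with probability at least $1-N^{-2}$, and*
- *if $w\notin\Lambda$, every prover is accepted with probability at most $N^{-2}$.*

*If $\Lambda\in\mathrm{EXP}$, the verifier can be chosen to ignore the private coins. If $\Lambda\in\mathrm{NEXP}$, it can be chosen to ignore the public coins.*

**Theorem 6.2** *Let $d\theta^2>1$ and $0<\varepsilon<\frac12$. For each of the three metrics, distinguishing $\mathrm{val}(M)\ge1-\varepsilon$ from $\mathrm{val}(M)\le\varepsilon$ is*

1. *EXP-hard under full observability,*
2. *NEXP-hard under unobservability, and*
3. *EXPSPACE-hard under partial observability.*

*This holds with two actions, at most two readings, no synchronous arcs, and rewards in $\{0,1\}$. The tables of all fluents, of the sensor and of the reward have constant size.*

**Proof** Take $\delta\le\min(\varepsilon/8,\theta/4)$ and the appropriate verifier from Lemma 6.1. Put $m=\lceil8\theta^{-2}\ln(N/\delta)\rceil$, and let $R$ be the least power of two with $R\ge Nm/\delta$. We take $N$ large enough that $RN^{-2}\le\delta$.

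*A machine that runs forever.* We first define a noiseless machine $\Psi$. Its state consists of a clock modulo $R$, the previous action, a *display* bit, and the verifier's memory. Given an action $a\in\{-1,+1\}$ and coins $c,c'$, it proceeds as follows.

1. If $a$ and the previous action both equal $-1$, it sets the clock to 0. Otherwise it increments the clock. It then records $a$.
2. If the clock is now 0, it initializes the verifier's memory.
3. If the clock is now $jm$ with $1\le j\le N$, it performs one round of the verifier on $(a,c,c')$ and copies $c$ to the display.

The *flag* of a state is on if the clock is at least $Nm$ and the memory indicates acceptance. We choose a circuit for $\Psi$ in which the new clock, recorded action and display are computed without reference to $c'$ or to the verifier's memory.

*The net.* Layer 0 contains one bundle of size $W$ for each state bit of $\Psi$. It also contains two small bundles of size $W_0$, for the flag and the display. The later layers contain the following components:

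- a cleaner for each state bundle;
- an action bundle, consisting of $W$ parentless fluents whose rule is the action;
- a public coin and a private coin;
- gates that compute the next state of $\Psi$ and its flag;
- two funnels, from the new flag and the new display.

The action bundle lies in layer $\Delta$, and no part of either coin lies in an earlier layer. We insert copy gates of size $W$ so that no bundle is used more than twice, every gate has its inputs in one layer, and all outputs arrive in a common layer $P$. We then identify layer $P$ with layer 0. The initial state is arbitrary.

The reward is 1 if the small flag bundle has positive mean, and 0 otherwise. In the partially observable case, the sensor reports whether the small display bundle has positive mean, with error probability $p$.

The fluents in layer $i$ at time $t$ belong to *thread* $t-i\bmod P$. No arc joins different threads. A *pass* is one trip of a thread from layer 0 back to layer 0, and it reads exactly one action. Each action is read by one thread, and each reward is determined by the thread that has just completed a pass.

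Call a pass *faulty* if a cleaner or a coin errs, if the action bundle is not clean with the right value, or if a gate outside the cleaners, coins and funnels fails. By Lemmas 5.1 and 5.2 and Hoeffding's inequality, a pass is faulty with probability at most $\mathrm{poly}(|w|,W)\,e^{-\Omega(W)}$, whatever happened before it. Since $\log R$ is polynomial in $|w|$, a polynomial $W$ makes this probability at most $\delta/R$. So the net is constructed in polynomial time.

Because of the cleaners, any sequence of consecutive passes without faults simulates $\Psi$ from some state, whatever the thread contained at the beginning.

*The case $w\notin\Lambda$.* Fix a policy and a time $t\ge RP$, and consider the thread that is in layer 0. With probability at least $1-\delta$, none of its last $R$ passes is faulty. In that case, the clock became 0 in at least one of them. If the flag is on, then the last such pass was followed by a complete accepting run of the verifier.

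Fix one of these $R$ passes, say pass $i$. Consider the ideal run of the verifier on the actions and coin bits of passes $i+m,i+2m,\dots,i+Nm$. This run is defined whether or not faults or resets occur. Each public coin is fair given all earlier events and the action of its own pass. Under full observability, the verifier ignores the private coins. In the other two cases, no path leads from a private coin to the sensor, so the private coins are independent of all actions and public coins together.

In every case, then, the ideal run is distributed as a run against a randomized prover. It accepts with probability at most $N^{-2}$. Summing over $i$ gives at most $RN^{-2}\le\delta$. Adding the probabilities of a fault and of a funnel error, we get $\rho_t\le3\delta$.

*The case $w\in\Lambda$.* In every thread, the controller repeats a cycle of $R$ passes. It plays $-1$ twice, which resets the clock. It then plays $+1$, except that it plays the honest prover's bit $a_j$ in the pass that takes the clock to $jm$. Since $m\ge2$, this causes no further reset.

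The honest prover needs to know $c_j$ before it sends $a_{j+1}$. Under full observability, it reads the display directly. Under unobservability, the public coins are irrelevant. Under partial observability, the display holds $c_j$ for $m$ passes. In the absence of faults, each of the $m$ readings is wrong with conditional probability at most $p+\delta\le\frac12-\frac\theta4$. By Azuma's inequality, their majority is wrong with probability at most $e^{-m\theta^2/8}\le\delta/N$.

Consider the end of a pass at which the clock should lie between $Nm$ and $R-2$. These passes make up a fraction at least $1-2\delta$ of the cycle. The reward there is 1 unless the cycle has a fault, a coin is misread, the verifier rejects, or the funnel errs. Each of these events contributes probability at most $\delta$. The schedule is periodic, so in every block of $RP$ steps after the first, the mean of $\rho_t$ is at least $(1-2\delta)(1-4\delta)\ge1-6\delta$.

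Finally, apply Lemma 2.1 with $H=RP$. For the first two metrics, choose $T=\lceil RP/\delta\rceil$ or $\beta=1-1/\lceil RP/\delta\rceil$. Both have polynomially many bits. The value is at least $1-8\delta$ if $w\in\Lambda$, and at most $5\delta$ otherwise. □

Randomized polynomial time is contained in PSPACE, and $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$ by the space hierarchy theorem. Theorems 4.3 and 6.2 therefore give the following statement without any assumption.

**Corollary 6.3** *Let $d\theta^2\ne1$. The partially observable value problem has a randomized PTAS if and only if $d\theta^2<1$. If $d\theta^2>1$, no randomized polynomial-time algorithm approximates the value within any constant factor, or within any additive constant below $1/2$.*

The number of parents in our construction grows as $d\theta^2$ approaches 1. Farther from the threshold, it too can be bounded by $d$.

**Corollary 6.4** *If $d\theta^2\ge2^{18}$, then Theorem 6.2 holds for nets in which every fluent has at most $d$ parents and at most $d$ children.*

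**Proof** In Lemma 5.1, omit the trees, and let each output read its $k$ neighbors directly. The mean square error is then at most $8/k$, so $k=\lceil2^{15}/\theta^2\rceil$ suffices. Each fluent has at most $2k$ parents and at most $4k\le d$ children. The rest of the argument is unchanged. □

## Appendix A. Proof of Lemma 4.1

For a prefix $y$ of the arguments of $g$, let $u(y)$ be the nested expression over the remaining arguments. If $s$ steps remain, we define an estimator $U_{s,l}(y)$ for each level $l\ge-1$. Put $U_{s,-1}=0$. For $l\ge0$, put $U_{0,l}(y)=g(y)$ and
$$U_{s,l}(y)=\max_a\sum_{i=0}^l\operatorname{avg}_{16^{l-i}}\big[U_{s-1,i}(y,a,\xi)-U_{s-1,i-1}(y,a,\xi)\big].$$
Here $\operatorname{avg}_m$ is the mean of $m$ independent copies. The two terms within one copy share the sample $\xi$.

Let $b=7|\mathcal A|$. We claim that $U_{s,l}(y)$ has root mean square error at most $b^s2^{-l}$. This is clear if $s=0$ or $l=-1$.

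For the induction step, fix $a$. The expectation of the sum telescopes, so its bias is at most $b^{s-1}2^{-l}$. The difference at level $i$ has $L^2$ norm at most $3b^{s-1}2^{-i}$. Hence the sum has standard deviation at most
$$\sum_{i=0}^l4^{-(l-i)}\cdot3b^{s-1}2^{-i}\le6b^{s-1}2^{-l}.$$
The error of a maximum is at most the sum of the errors of its $|\mathcal A|$ terms. This proves the claim.

Since $\sum_{i\le l}16^{l-i}32^i\le2\cdot32^l$, induction also shows that $U_{s,l}$ evaluates $g$ at most $(4|\mathcal A|)^s32^l$ times. Take the least $l$ with $b^h2^{-l}\le\varepsilon/2$. By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $1/4$. The median of $O(\log(2/\delta))$ independent runs has the required confidence. The recursion tries every action and draws its samples without consulting $g$, so the evaluation points do not depend on $g$. □

## Appendix B. Proof of Lemma 6.1

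Pad $w$ to length $2^{\mathrm{poly}(|w|)}$, so that the padded language lies in P, NP or PSPACE, according to the class of $\Lambda$. A logarithmic-space, polynomial-time machine on the padded input uses space polynomial in $|w|$ and time exponential in $|w|$. One step of this machine is computed by a circuit that can be constructed from $w$ in polynomial time. So such a machine, receiving its coins and the prover's bits one at a time, is a verifier in our sense. We first obtain error $1/3$.

For EXP, we use the theorem of Goldwasser, Kalai, and Rothblum (2015). It states that every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time.

For EXPSPACE, we use hidden consistency checks, as in Condon (1991) and Lusena et al. (2001). By Shamir (1992), the padded language has a polynomial-time public-coin proof with perfect completeness and soundness error at most $1/2$. The Cook–Levin construction gives a 3CNF formula in the transcript bits and some auxiliary bits. A transcript is accepting exactly when it extends to a satisfying assignment. Each clause can be computed in space logarithmic in the padded length. By repeating clauses, we may assume that their number $J$ is a power of two.

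The new verifier privately chooses a uniform clause. It lets the protocol run, using public coins, and then receives the auxiliary bits. It stores only the bits that occur in its clause, and checks that clause at the end. It performs this test $4J$ times and accepts if all tests pass.

If $w\in\Lambda$, the honest prover always passes. If $w\notin\Lambda$, then in each repetition some clause is violated with conditional probability at least $1/2$. The chosen clauses are independent of everything the prover sees. So all tests pass with probability at most $(1-\frac1{2J})^{4J}<\frac13$.

For NEXP, the same construction applies with a witness in place of the transcript (compare Condon, 1993). It uses no public coins.

In each case, suppose that the verifier takes $N_0$ rounds. By adding idle rounds, we may assume that $N_0$ exceeds any given constant. Repeat the protocol $s$ times in sequence and take the majority. By Azuma's inequality, the error is at most $e^{-s/18}$. For a suitable $s=O(\log N_0)$, this is at most $N^{-2}$, where $N=sN_0$. □
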